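\documentclass[10pt,a4paper]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[tiny]{titlesec}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Eg}[Thm]{Example}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}

\title{Model-free tracking of functionally generated portfolios\\ on paths with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cover's universal portfolio tracks the best constant rebalanced portfolio on every price path. We determine how much of this guarantee survives when the benchmark is the best of \emph{all} functionally generated portfolios and prices may jump. For $d$ risky assets and a numeraire, with $N$ price changes inside a fixed range, a fraction $\beta$ of the best log wealth in hindsight can be secured up to an error $o(N)$ if and only if $\beta\le 1/(d+1)$.

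With one risky asset, the transition at $1/2$ is the first of infinitely many. For $\frac1{2k+2}<\beta<\frac1{2k}$, the minimax error has the exact order of the $k$-fold iterated logarithm of $N$. The threshold for bounded error is asymptotic to $1/(2\ln^*N)$. Consequently, in continuous time with jumps, no positive fraction can be tracked with an error controlled by time and quadratic variation. We also find that, for bounded martingales in discrete time, the Barlow--Yor bound on the maximal local time fails by a factor of exact order $\ln^*N$.
\end{abstract}

\noindent\textbf{Keywords:} Model-free; universal portfolio; functionally generated portfolio; jumps; local time.

\tableofcontents

\section{Introduction}

Two theories construct long-only portfolios without forecasting returns. Cover's universal portfolio \cite{Cov,CO} matches the growth rate of the best constant rebalanced portfolio chosen in hindsight. Stochastic portfolio theory \cite{Fer} supplies a much larger family of rebalancing rules, the portfolios generated by concave functions. Fernholz and Karatzas \cite[Rem.~11.7]{FK} asked how the two are related. The most direct form of the question is whether one can match, on every path, the growth rate of the best functionally generated portfolio.

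Chiu \cite{Ch} proved a pathwise version of Cover's theorem in continuous time for the convex hull of finitely many strategies. In that framework, which builds on \cite{CC}, jumps cannot be assumed away. Every admissible set of scenarios contains step paths and is closed under small perturbations of a jump, and wealth on any other path is a limit of wealths on step paths. We therefore study the question on step paths. This also covers the discrete-time setting of Cover.

Let $W^*_N$ be the best wealth achieved by a functionally generated portfolio after $N$ price changes in a fixed range. Let $\Reg_N(\beta)$ be the least error for which a long-only investor can guarantee
\[
\ln W_N\ \ge\ \beta\ln W_N^*-\Reg_N(\beta)\qquad\text{on every path.}
\]
Cover's theorem for this benchmark would say that $\Reg_N(1)=o(N)$. We first show that, with $d$ risky assets and a numeraire, $\Reg_N(\beta)=o(N)$ if and only if $\beta\le 1/(d+1)$ (Thm.~\ref{thm:critical}). The attainable share of the best growth rate is thus one over the number of assets.

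Our main result, Thm.~\ref{thm:main}, describes what happens below this threshold in a market of two assets ($d=1$). The error descends an infinite staircase:
\[
\begin{array}{c|ccccc}
\beta & (\tfrac12,1] & (\tfrac14,\tfrac12) & (\tfrac16,\tfrac14) & (\tfrac18,\tfrac16)&\cdots\\[3pt]\hline
\rule{0pt}{12pt}\text{order of }\Reg_N(\beta) & N & \ln N & \ln\ln N & \ln\ln\ln N&\cdots
\end{array}
\]
Every order is sharp, and a single portfolio attains all of them. No fixed $\beta>0$ gives a bounded error. The threshold for bounded error is $\beta\sim1/(2\ln^*N)$, where $\ln^*N$ counts how many logarithms are needed to bring $N$ down to $1$.

The mechanism can be seen on the rule that holds the stock below a level $z$ and cash above it. This rule earns the overshoot each time the price crosses $z$. With hindsight, $z$ can be placed just above the starting points of upward jumps and just below those of downward jumps, which doubles the gain. We show that this advantage can be collected at many scales at once, at the cost of one exponentiation of $N$ for each further scale. A comparison with Brownian local time shows that nothing more can be collected.

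\subsection{Literature positioning}

\paragraph{Universal portfolios over large families}
The closest work is that of Wong \cite{Wo}. He proved Cover's theorem for all functionally generated portfolios in discrete time, assuming that the empirical law of consecutive market weights converges to an absolutely continuous law, and he asked for quantitative bounds. Thm.~\ref{thm:critical} shows that this assumption cannot be dropped and identifies what remains without it.

Other results restrict the benchmark. Cuchiero, Schachermayer and Wong \cite{CSW} treat portfolio maps with a fixed Lipschitz constant and, on continuous paths, H\"older balls of generating functions. Allan, Cuchiero, Liu and Pr\"omel \cite{ACLP} treat families of controlled portfolios on rough paths. Han and Schied \cite{HS} treat constant weights, and Chiu \cite{Ch} treats finitely generated convex hulls. Xu and Cui \cite{XC} study the worst-case growth of one fixed functionally generated portfolio. Table~\ref{tab} compares results that allow jumps.

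\paragraph{Sources of the methods}
Competing with a fraction of a benchmark is familiar in online learning \cite{KKL}. So is the binary search that defeats a learner of thresholds \cite{Li,KKM}, which is the first level of our lower bound. Superhedging by concave envelopes is standard (see \cite{BN}), Lem.~\ref{lem:sparse} is a sampling argument in the manner of Maurey, and Lem.~\ref{lem:AY} uses an Az\'ema--Yor martingale \cite{AY}. For continuous martingales, Barlow and Yor \cite{BY} bounded the supremum of local time over all levels. To our knowledge, the nested construction of \S\ref{sec:lower}, the matching decomposition of \S\ref{sec:upper} and the resulting rates are new.

\begin{table}[htbp]
\centering\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llllc}
\toprule
\textbf{Article}&\textbf{Benchmark}&\textbf{Main hypothesis}&\textbf{Fraction $\beta$}&\textbf{Error}\\
\midrule
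\cite{Cov,CO}&Constant weights&None&$1$&$O(\ln N)$\\
\cite{Wo}&All FG&Abs.\ continuous limit law&$1$&$o(N)$\\
\cite{CSW}&Lipschitz ball&None&$1$&$o(N)$\\
\cite{Ch}&Finite convex hull&Interior optimum&$1$&$O(\ln t)$\\
\midrule
Thm.~\ref{thm:critical}&All FG&Bounded range&$\frac1{d+1}$ (optimal)&$O(N^{d/(d+2)})$\\[3pt]
Thm.~\ref{thm:main}&All FG, $d=1$&Bounded range&$\big(\frac1{2k+2},\frac1{2k}\big)$&$\Theta(\ln_kN)$\\
\bottomrule
\end{tabular}
\caption{Tracking results on paths with jumps (FG: functionally generated).}
\label{tab}
\end{table}

\section{Notations}

The market has $d\ge1$ risky assets and a numeraire of price $1$. A \emph{path} is a sequence $x_0,x_1,\dots$ in $(0,\infty)^d$, in which repetitions are allowed. Components carry upper indices, and vectors are divided componentwise. We fix $b>1$, put $K:=[1,b]^d$ and fix $x_0$ in the interior of $K$. Any range of prices bounded away from $0$ and $\infty$ fits into such a cube after a change of units. We put
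\[
\Delta_d:=\Big\{p\in\R_+^d\ \Big|\ \sum_ip^i\le1\Big\}.
\]

Let $\ln_0N:=N$ and $\ln_{k+1}N:=\ln(\ln_kN)$, and let $\exp_k$ be the inverse of $\ln_k$. We write $\ln^*N$ for the least $k$ with $\ln_kN\le1$. The relation $a_N\asymp a'_N$ means that $a_N/a_N'$ lies between two positive constants for all large $N$. The constant $C$ may change from line to line. Probability serves as a tool for constructing allocations and paths; no model for prices is assumed.

\section{Foundation}

\subsection{Allocations and the tracking error}

\begin{Def}[Allocation]
An \emph{allocation} $\theta$ is a sequence of maps $\theta_n(x_0,\dots,x_n)\in\Delta_d$, $n\ge0$. Its \emph{wealth} is
\[
W_N(\theta):=\prod_{n=1}^N\Big(1+\theta_{n-1}\cdot\frac{x_n-x_{n-1}}{x_{n-1}}\Big).
\]
\end{Def}

\begin{Rem}[Continuous time]
This is the wealth of \cite[\S4]{Ch} on a step function with successive values $x_0,\dots,x_N$. An allocation in \cite{Ch} may also depend on the jump times. This makes no difference here: our allocations ignore these times, and in our lower bounds they can be fixed in advance.
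\end{Rem}

\begin{Rem}[Laissez-faire mixtures]\label{rem:mix}
Let $p_j>0$ be finitely or countably many weights with sum $1$. Then $\sum_jp_jW(\theta^{(j)})$ is the wealth of the allocation $\sum_jp_jW(\theta^{(j)})\theta^{(j)}/\sum_jp_jW(\theta^{(j)})$, as one checks step by step; compare \cite[Thm.~5.1]{Ch}.
\end{Rem}

The next definition is that of \cite{PW,Wo}, written in units of the numeraire.

\begin{Def}[Functional generation]
A map $\theta:(0,\infty)^d\to\Delta_d$, regarded as the allocation $\theta_n=\theta(x_n)$, is \emph{generated} by a concave function $G:(0,\infty)^d\to(0,\infty)$ if
\begin{equation}\label{eq:D}
D(x,y):=\ln\Big(1+\theta(x)\cdot\frac{y-x}{x}\Big)-\ln\frac{G(y)}{G(x)}\ \ge\ 0\qquad\text{for all }x,y.
\end{equation}
We write $W_N^*$ for the supremum of $W_N(\theta)$ over all functionally generated $\theta$.
\end{Def}

It follows directly from \eqref{eq:D} that
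\begin{gather}
\ln W_N(\theta)=\ln\frac{G(x_N)}{G(x_0)}+\sum_{n=1}^ND(x_{n-1},x_n),\label{eq:master}\\
\frac{G(y)}{G(x)}\le 1\vee\max_i\frac{y^i}{x^i}\le b\wedge(1+|y-x|_\infty)\qquad(x,y\in K).\label{eq:lip}
\end{gather}

\begin{Eg}\label{eg:threshold}
A smooth positive concave $G$ generates $\theta^i=x^i\partial_i\ln G$. Affine functions give buy-and-hold portfolios, and weighted geometric means give constant rebalanced portfolios. For $d=1$, the function $G(x)=x\wedge z$ generates the \emph{threshold rule} $\theta(x)=\I_{\{x<z\}}$. For this rule, $D(x,y)=|\ln(y/z)|$ if exactly one of $x,y$ is less than $z$, and $D(x,y)=0$ otherwise.
\end{Eg}

\begin{Def}[Tracking error]
For $\beta>0$,
\[
\Reg_N(\beta):=\inf_\theta\ \sup_{x_1,\dots,x_N\in K}\big(\beta\ln W_N^*-\ln W_N(\theta)\big),
\]
where the infimum runs over all allocations.
\end{Def}

Cash is functionally generated, so $W^*_N\ge1$ and $\Reg_N(\beta)$ is nondecreasing in $\beta$. It is nondecreasing in $N$ because a path can be padded by repeating its last value.

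\subsection{Superhedging}

A martingale is called \emph{binary} if, given its past values, its next value has at most two possibilities.

\begin{Lem}[Superhedging]\label{lem:dual}
Let $d=1$ and let $\Pi:(0,\infty)^N\to\R_+$ be bounded. Suppose that $\E\Pi(X_1,\dots,X_N)\le p$ for every positive binary martingale $X$ started at $x_0$. Then some allocation satisfies $pW_N(\theta)\ge\Pi$ on every path.
\end{Lem}

\begin{proof}
Put $U_N:=\Pi$. Let $U_n(x_1,\dots,x_n)$ be the value at $x_n$ of the least concave majorant on $(0,\infty)$ of $y\mapsto U_{n+1}(x_1,\dots,x_n,y)$. This value is the supremum of the averages of $U_{n+1}$ under laws with mean $x_n$ and at most two atoms. Choosing nearly optimal laws along a finite tree gives $U_0\le p$.

A supporting line of the majorant at $x_n$ is nonnegative on $(0,\infty)$. It therefore has the form $y\mapsto U_n\,(1+\theta_n(y-x_n)/x_n)$ with $\theta_n\in[0,1]$. By induction, $U_0W_n(\theta)\ge U_n$ for all $n$.
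\end{proof}

\section{The critical fraction}

We use two classical facts. The first is Bronshtein's theorem \cite{Br}: a uniformly bounded and uniformly Lipschitz family of concave functions on a cube in $\R^d$ contains an $\eps$-net, in the supremum norm, with at most $\exp(C\eps^{-d/2})$ elements. The second is the Minkowski--Radon inequality \cite[\S2.3]{Sch}: if $P\subset\R^d$ is compact and convex, and $\bar p$ is its centroid within its affine hull, then
\begin{equation}\label{eq:centroid}
\text{for each }p\in P\text{ there is }p'\in P\text{ with }\ \bar p=\tfrac1{d+1}\,p+\tfrac d{d+1}\,p'.
\end{equation}

\begin{Thm}[The critical fraction]\label{thm:critical}\leavevmode
\begin{itemize}
\item[(i)] $\Reg_N\big(\frac1{d+1}\big)=O(N^{d/(d+2)})$.
\item[(ii)] Let $\beta>\frac1{d+1}$. There are $c,C>0$ such that every allocation $\theta$ admits an infinite path in $K$ on which $\beta\ln W_N^*-\ln W_N(\theta)\ge cN-C$ for all $N$. In particular, $\Reg_N(\beta)\asymp N$.
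\end{itemize}
\end{Thm}

\begin{proof}
(i) Normalise generating functions by $G(1,\dots,1)=1$. By \eqref{eq:lip}, their restrictions to $K$ take values in $[1,b]$ and are uniformly Lipschitz. Take an $\eps$-net $\mathcal H$ as above. For $H\in\mathcal H$ and $x\in K$, put
\[
P_H(x):=\Big\{p\in\Delta_d\ \Big|\ 1+p\cdot\frac{y-x}x\ge e^{-2\eps}\frac{H(y)}{H(x)}\ \text{ for all }y\in K\Big\}.
\]
This set is compact, convex and nonempty. Let $\bar\theta_H(x)$ be its centroid.

Let $\theta$ be generated by $G$, and choose $H\in\mathcal H$ with $|G-H|\le\eps$ on $K$. Then $|\ln G-\ln H|\le\eps$, so $\theta(x)\in P_H(x)$. By \eqref{eq:centroid} and the concavity of the logarithm,
\[
\ln\Big(1+\bar\theta_H(x)\cdot\frac{y-x}x\Big)\ge\frac1{d+1}\ln\Big(1+\theta(x)\cdot\frac{y-x}x\Big)+\frac d{d+1}\Big(\ln\frac{H(y)}{H(x)}-2\eps\Big).
\]
Summing along the path gives $\ln W_N(\bar\theta_H)\ge\frac1{d+1}\ln W_N(\theta)-\ln b-2\eps N$. The uniform mixture of the $\bar\theta_H$ loses at most a further $C\eps^{-d/2}$. Take $\eps=N^{-2/(d+2)}$.

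(ii) We quote all $d+1$ assets in an auxiliary unit. Their prices $S^0,\dots,S^d$ start at $(1,x_0)$, and $x^i=S^i/S^0$. Wealth in this unit is $S^0W$. Fix a small $\delta>0$. At the start of round $n\ge1$, let $i_n$ be an asset, possibly the numeraire, to which $\theta$ gives weight at most $1/(d+1)$. The round has two steps. First $\ln S^{i_n}$ rises by $\delta$, and then it falls by $\delta-\delta3^{-n}$. For small $\delta$ the path stays in $K$. After $M$ rounds, $1\le S^0\le e^{\delta/2}$ and
\[
S^0\,W_{2M}(\theta)\le\Big(1+\frac{e^\delta-1}{d+1}\Big)^M.
\]

Let $s^i$ be the limit of $S^i$ along the ends of the rounds. Consider the rule that holds an asset minimising $S^i/s^i$. It is generated by $\min(1/s^0,x^1/s^1,\dots,x^d/s^d)$. At the start of round $n$, the quantity $\ln(s^i/S^i)$ is at least $\delta3^{-n}$ for $i=i_n$ and at most $\delta3^{-n}/2$ for $i\neq i_n$. After the rise, it is negative for $i=i_n$ only. The rule therefore holds $i_n$ during each rise and never during a fall, and $S^0\,W_{2M}^*\ge e^{M\delta}$.

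For small $\delta$ we have $\beta\delta>(e^\delta-1)/(d+1)$, which proves the bound for even $N$. One step in $K$ changes any log wealth by at most $\ln b$. This covers odd $N$ and also gives $\Reg_N(\beta)=O(N)$.
\end{proof}

\section{Two assets}

From now on $d=1$. We prove an upper bound in \S\ref{sec:upper} and a lower bound in \S\ref{sec:lower}. They are combined in \S\ref{sec:main}, where we also draw the consequences for continuous time.

\subsection{Tracking scale by scale}\label{sec:upper}

We treat upward and downward steps separately. The \emph{upward overshoot} of step $n$ over a level $z$ is
\[
o_n(z):=(x_n-z)^+\,\I_{\{x_{n-1}\le z\}}.
\]
For a probability measure $m$ on $[1,b]$, put
\[
G_m(x):=\int(x\wedge z)\,m(dz),\qquad
\Gamma(m):=\sum_{n=1}^N\ln\Big(1+\frac{\int o_n\,dm}{G_m(x_n)}\Big).
\]
The function $G_m$ is concave and nondecreasing, and $1\le G_m\le b$ on $[1,b]$. It generates $\theta_m(x):=xG_m'(x-)/G_m(x)$.

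\begin{Lem}[Upward gains]\label{lem:up}
On every path in $[1,b]$:
\begin{itemize}
\item[(i)] each functionally generated $\theta$ satisfies $\sum_{n:\,x_n>x_{n-1}}D(x_{n-1},x_n)\le\sup_m\Gamma(m)$;
\item[(ii)] $e^{\Gamma(m)}\le b\,W_N(\theta_m)$ for every $m$.
\end{itemize}
\end{Lem}

\begin{proof}
Let $G$ generate $\theta$, and let $\mu$ be the measure $-G''$. By \eqref{eq:D}, $\theta(x)G(x)/x$ is a supergradient of $G$ at $x$, so it is at most $G'(x-)$. For $y>x$ we have
\[
G(x)+G'(x-)(y-x)-G(y)=\int_{[x,y)}(y-z)\,\mu(dz).
\]
On an upward step, therefore,
\[
D(x_{n-1},x_n)\le\ln\Big(1+\frac{\int o_n\,d\mu}{G(x_n)}\Big),
\]
with equality for $\theta=\theta_m$ and $G=G_m$. Since $D\geq0$ on the other steps, (ii) follows from \eqref{eq:master}. As $G$ is positive and nondecreasing, $G(y)\ge\int(y\wedge z)\,\mu(dz)$. We obtain (i) by taking for $m$ the normalised restriction of $\mu$ to $[1,b]$. If this restriction vanishes, so does the sum in (i).
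\end{proof}

\begin{Lem}[Sparse approximation]\label{lem:sparse}
Let $\eps>0$ and $J:=\lceil2b/\eps\rceil$. For every $m$ and every path in $[1,b]$, there is an average $m'$ of $J$ point masses in the support of $m$ such that $\Gamma(m)\le(1+2\eps)\Gamma(m')$.
\end{Lem}

\begin{proof}
Let $F^{-1}$ be the quantile function of $m$, let $U$ be uniform on $(0,1)$, and put
\[
m':=\frac1J\sum_{j=1}^J\delta_{F^{-1}((j-U)/J)}.
\]
Then $\E m'=m$. Also, $\int\varphi\,dm'$ is a Riemann sum for $\int_0^1\varphi\circ F^{-1}$, so it differs from $\int\varphi\,dm$ by at most $\eps$ when $\varphi$ has total variation at most $2b$. This applies to $\varphi=o_n$ and to $\varphi=x_n\wedge\cdot\,$.

Put $\xi:=\int o_n\,dm/G_m(x_n)$ and $\xi':=\int o_n\,dm'/G_m(x_n)$. Then $\E\xi'=\xi$, $\xi'\le\xi+\eps$ and $G_{m'}(x_n)\le(1+\eps)G_m(x_n)$. The $n$-th term of $\Gamma(m')$ is thus at least
\[
\ln\Big(1+\frac{\xi'}{1+\eps}\Big)=\int_0^1\frac{\xi'\,ds}{1+\eps+s\xi'}\ \ge\ \frac1{1+2\eps}\int_0^1\frac{\xi'\,ds}{1+s\xi}.
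\]
The right side has mean $\ln(1+\xi)/(1+2\eps)$. Hence $\E\Gamma(m')\ge\Gamma(m)/(1+2\eps)$.
\end{proof}

Let $B$ be a Brownian motion started in $[1,b]$ and stopped when it reaches $0$. Write $L^z_t$ for its local time at $z$, put $L^z:=L^z_\infty$, and define
\[
\Gamma^B:=\sup_m\ \frac12\int\frac{L^z}{G_m(z)}\,m(dz).
\]

\begin{Lem}[Brownian gains]\label{lem:BM}
For every $\gamma\in(0,1)$, $\E e^{\gamma\Gamma^B}$ is bounded by a constant depending only on $\gamma$ and $b$.
\end{Lem}

\begin{proof}
By the strong Markov property, starting at $b$ can only increase the local times. In that case the first Ray--Knight theorem \cite[Ch.~XI, \S2]{RY} states that $(L^z)_{0\le z\le b}$ has the law of $(|\mathbf B_z|^2)_{0\le z\le b}$, where $\mathbf B$ is a planar Brownian motion started at the origin. Thus $2\Gamma^B$ has the law of $\|\mathbf B\|^2$, for the seminorm given by
\[
\|h\|^2:=\sup_m\int\frac{|h|^2}{G_m}\,dm\ \le\ \sup_{[0,b]}|h|^2 .
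\]
Let $h(z)=\int_0^z\dot h$. We have $G_m'(s)=m((s,b])$ for almost every $s$. For $z$ in the support of $m$, the Cauchy--Schwarz inequality gives $|h(z)|^2\le G_m(z)\int_0^z|\dot h|^2/G_m'$. Dividing by $G_m(z)$ and integrating against $m$, we obtain $\|h\|^2\le\int_0^b|\dot h|^2$ by Fubini's theorem.

For a continuous seminorm dominated by the Cameron--Martin norm, Gaussian concentration \cite[\S7.1]{Le} gives $\P(\|\mathbf B\|\ge\E\|\mathbf B\|+u)\le e^{-u^2/2}$ for $u\geq0$. The claim follows.
\end{proof}

A positive binary martingale can be realised as $X_n=B_{\tau_n}$, where $\tau_0=0$ and $\tau_n$ is the first time from $\tau_{n-1}$ on at which $B$ takes one of the possible values of $X_n$. These times precede the hitting time of $0$.

\begin{Lem}[Overshoots and local time]\label{lem:AY}
For such a martingale and all $z,\lambda>0$, the random variable
\[
M_\lambda(z):=e^{-\lambda L^z/2}\prod_{n=1}^N\big(1+\lambda o_n(z)\big)
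\]
has mean at most $1$.
\end{Lem}

\begin{proof}
By Tanaka's formula,
\[
\big(1+\lambda(B_t-z)^+\big)\exp\big(-\tfrac\lambda2(L_t^z-L^z_{\tau_{n-1}})\big),\qquad t\ge\tau_{n-1},
\]
is a nonnegative local martingale. On $\{X_{n-1}\le z\}$ it starts at $1$. Hence, on this event, $(1+\lambda o_n(z))\exp(-\frac\lambda2(L^z_{\tau_n}-L^z_{\tau_{n-1}}))$ has conditional mean at most $1$ given the past at $\tau_{n-1}$. The same holds on the complement, where $o_n(z)=0$. Multiply over $n$ and use $L^z\ge L^z_{\tau_N}$.
\end{proof}

\begin{Prop}[Upper bound]\label{prop:upper}
Let $\gamma\in(0,1)$. There is $C=C(\gamma,b)$ such that, whenever $1\le k\le\ln^*N$, some allocation satisfies
\[
\ln W_N(\theta)\ \ge\ \frac\gamma{2k}\ln W_N^*-C(1+\ln_kN)
\]
on every path in $[1,b]$.
\end{Prop}

\begin{proof}
Choose $\eps\in(0,1)$ such that $\rho:=1+2\eps$ satisfies $\gamma\le\rho^{-4}$. For $1\le i\le k$, put
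\[
n_i:=\lceil b/\eps^2\rceil+\lceil\ln_{k-i}N\rceil,\qquad w_i:=\frac{b-1}{n_i}\le\eps^2,\qquad\mathcal G_i:=\{1+jw_i\mid0\le j\le n_i\}.
\]
These choices give
\begin{equation}\label{eq:grids}
\ln(n_1+1)\le C+\ln_kN,\qquad w_{i-1}\ln(n_i+2)\le C\quad(2\le i\le k),\qquad Nw_k\le b.
\end{equation}

\emph{Step 1: splitting an overshoot.} Consider a path in $[1,b]$. For $z\in[1,b]$, let $z_i$ be the least point of $\mathcal G_i$ with $z_i\ge z$. We claim that
\begin{equation}\label{eq:split}
o_n(z)\le o_n(z_1)+\sum_{i=2}^k\big(o_n(z_i)\wedge w_{i-1}\big)+w_k.
\end{equation}
This is trivial if $x_{n-1}>z$. Otherwise $o_n(z_i)=(x_n-z_i)^+$ for all $i$. Then $o_n(z)-o_n(z_k)\le w_k$, and $o_n(z_i)-o_n(z_{i-1})\le o_n(z_i)\wedge w_{i-1}$ because $z_{i-1}-z_i\le w_{i-1}$. Summing proves \eqref{eq:split}.

Let $m_i$ be the image of $m$ under $z\mapsto z_i$. On $[1,b]$ we have $G_{m_i}\le G_m+w_i\le\rho G_m$. Moreover, $G_m(x_n)\ge G_m(z)$ whenever $o_n(z)>0$. Insert \eqref{eq:split} into $\Gamma(m)$, and use $\ln(1+u+v)\le\ln(1+u)+v$ and $\ln(1+\rho u)\le\rho\ln(1+u)$ for $u,v\ge0$. This yields
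\begin{equation}\label{eq:bands}
\Gamma(m)\le\rho\,\Gamma(m_1)+\rho\sum_{i=2}^k\int\frac{\sum_n\big(o_n(z)\wedge w_{i-1}\big)}{G_{m_i}(z)}\,m_i(dz)+Nw_k.
\end{equation}

\emph{Step 2: estimating each scale.} Let the path be a positive binary martingale embedded in $B$, and let $A$ be the event that it stays in $[1,b]$. Put $\lambda_i:=\eps/w_{i-1}$ and
\[
Y_0:=e^{\Gamma^B/\rho},\qquad Y_1:=b\sum_{m'}W_N(\theta_{m'}),\qquad Y_i:=1+\sum_{z\in\mathcal G_i}M_{\lambda_i}(z)\quad(2\le i\le k).
\]
Here $m'$ runs over the averages of $J=\lceil2b/\eps\rceil$ point masses in $\mathcal G_1$. Each wealth has mean $1$, so Lem.~\ref{lem:BM} and Lem.~\ref{lem:AY} give
\begin{equation}\label{eq:means}
\E Y_0\le C,\qquad\E Y_1\le b(n_1+1)^J,\qquad\E Y_i\le n_i+2.
\end{equation}
On $A$, all the $Y_i$ are at least $1$, and $\Gamma(m_1)\le\rho\ln Y_1$ by Lem.~\ref{lem:sparse} and Lem.~\ref{lem:up}(ii). Since $u\le\rho\ln(1+u)$ for $0\le u\le\eps$, we also have, for $z\in\mathcal G_i$ and $i\geq2$,
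\[
\sum_n\big(o_n(z)\wedge w_{i-1}\big)\le\frac\rho{\lambda_i}\sum_n\ln\big(1+\lambda_io_n(z)\big)\le\rho\Big(\frac{L^z}2+\frac{\ln Y_i}{\lambda_i}\Big).
\]
By \eqref{eq:bands}, on $A$,
\[
\sup_m\Gamma(m)\le\rho^2\Big(\ln Y_1+(k-1)\Gamma^B+\sum_{i=2}^k\frac{\ln Y_i}{\lambda_i}\Big)+b,
\]
and therefore
\[
\frac\gamma k\sup_m\Gamma(m)\le\frac1{k\rho}\Big(\ln Y_1+(k-1)\ln Y_0+\sum_{i=2}^k\frac{\ln Y_i}{\lambda_i}\Big)+b.
\]
As $1/\lambda_i\le\eps$, the coefficients of the logarithms add up to at most $(1+\eps)/\rho\le1$. H\"older's inequality, \eqref{eq:means} and \eqref{eq:grids} now give
\[
\ln\E\Big[\I_A\exp\Big(\frac\gamma k\sup_m\Gamma(m)\Big)\Big]\le Q:=C(1+\ln_kN).
\]
The constant does not depend on $k$, on $N$, on the martingale or on its starting point.

\emph{Step 3: the allocation.} The payoff inside the last expectation is a bounded function of the path. By Lem.~\ref{lem:dual} and Lem.~\ref{lem:up}(i), there is an allocation $\theta^\uparrow$ such that
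\[
\ln W_N(\theta^\uparrow)\ge\frac\gamma k\sum_{n:\,x_n>x_{n-1}}D(x_{n-1},x_n)-Q
\]
for every path in $[1,b]$ and every functionally generated $\theta$.

Now exchange the two assets by putting $\tilde x:=b/x$, $\tilde\theta:=1-\theta$ and $\tilde G(\tilde x):=\tilde xG(b/\tilde x)$. This preserves $[1,b]$, concavity and $D$. It turns downward steps into upward steps, and it multiplies wealth by $x_0/x_N$. We thus obtain an allocation $\theta^\downarrow$ with the same bound for the downward steps, with $Q+\ln b$ in place of $Q$. The equal mixture of $\theta^\uparrow$ and $\theta^\downarrow$ has wealth at least $\big(W_N(\theta^\uparrow)W_N(\theta^\downarrow)\big)^{1/2}$. We conclude by \eqref{eq:master} and \eqref{eq:lip}.
\end{proof}

\subsection{Nested searches}\label{sec:lower}

For a finite real sequence $\omega$ and a level $z$, let $g(\omega,z)$ be the sum of $|y'-z|$ over the steps $y\to y'$ of $\omega$ for which $z$ lies strictly between $y$ and $y'$.

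\begin{Def}[Scheme]\label{def:scheme}
An \emph{$(n,\kappa,S)$-scheme} is a random tuple $(\omega_1,\dots,\omega_n,Z)$ with finitely many possible values, such that $Z\in[-1,1]$ and:
\begin{itemize}
\item[(a)] each \emph{run} $\omega_i$ is a sequence of at most $S$ steps that starts at $0$, ends at a point $\sigma_i\in\{-1,1\}$, and lies in $(-1,1)$ before its end;
\item[(b)] when the runs are performed in order, each step has mean zero given all earlier steps;
\item[(c)] $\E[g(\omega_i,Z)\mid\sigma_1,\dots,\sigma_n]\ge\kappa$ for every $i$.
\end{itemize}
\end{Def}

By (b), each $\sigma_i$ is a fair sign independent of the earlier runs. The level $Z$ may depend on all the runs. The conditioning in (c) is what allows schemes to be nested.

Fix an integer $q\ge20$ and put $\eta:=1/q$. A \emph{fair step to $\{u,v\}$} is the mean-zero step from the current position to one of $u,v$. An \emph{entry step to $c$} is the fair step from $0$ to $\{c,-\operatorname{sign}c\}$; for $c=0$ it stays at $0$. It ends the run with probability at most $|c|$.

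\begin{Lem}[One scale]\label{lem:base}
For every $n$ there is an $(n,1-2\eta,2)$-scheme.
\end{Lem}

\begin{proof}
Put $c_1:=0$. Run $i$ makes an entry step to $c_i$ and then, if it has not ended, a fair step to $\{-1,1\}$. Put $c_{i+1}:=c_i+\sigma_i\eta3^{-i}$ and $Z:=c_{n+1}$. Then $|c_i|,|Z|\le\eta/2$, and $Z-c_i$ has the sign $\sigma_i$. Hence $g(\omega_i,Z)\ge1-\eta$ unless the entry step ends the run. The later signs are independent of the first $i$ runs, and conditioning on $\sigma_i$ at most doubles a probability. Given all the signs, the exception therefore has probability at most $\eta$.
\end{proof}

\begin{Lem}[Adding a scale]\label{lem:step}
Put $f(n):=q^{5q^2n}$. If an $(f(n),\kappa,S)$-scheme exists with $\kappa\geq0$, then so does an $\big(n,\,(1-11\eta)(\kappa+1),\,f(n)S\big)$-scheme.
\end{Lem}

\begin{proof}
\emph{Step 1: the construction.} Put $P:=q^2$, $r_t:=\eta^{t+1}$ and $h:=r_{nP+1}$. At each site $\zeta\in h\mathbb Z\cap(-1,1)$, place an independent copy of the given scheme, transformed by $y\mapsto\zeta+hy$. To make a \emph{move} from $\zeta$ is to perform the next unused run of the copy at $\zeta$, which leads to $\zeta\pm h$. Successive moves form a simple random walk on $h\mathbb Z$. All other steps below are decided by auxiliary random variables, independent of one another and of the copies.

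We maintain a \emph{centre} $c\in h\mathbb Z$, initially $0$, which is carried over from one run to the next. Run $i$ of the new scheme begins with an entry step to $c$. Until it ends, it then passes through the \emph{phases} $t=(i-1)P+1,\dots,iP$. Phase $t$ consists of $q^t$ repetitions of the following \emph{trial}, in which $M:=r_t/h$.
\begin{enumerate}
\item Starting from $c$, make moves until $c\pm r_t$ is reached. If this has not happened after $qM^2$ moves, make a fair step to $\{c-r_t,c+r_t\}$.
\item From the point $c+sr_t$ so reached, where $s=\pm1$, make a fair step to $\{c,s\}$. If it lands at $s$, call it an \emph{escape}. An escape ends the run, and the centre becomes $c+2sr_t$.
\end{enumerate}
If all $P$ phases pass without an escape, the run closes with a fair step to $\{-1,1\}$. Let $\zeta^*$ be the centre after run $n$, and let $Z$ be the level of the transformed copy at $\zeta^*$. Thus $|Z-\zeta^*|\le h$.

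Since $M\le q^{nP}$, the total number of moves and other steps is at most
\[
nP\,q^{nP}\big(q^{2nP+1}+2\big)+2n\le f(n).
\]
So no copy is exhausted, and each run has at most $f(n)S$ steps. All centres and $Z$ have modulus at most $2\sum_{t\ge1}r_t\le3\eta^2$. Property (a) follows, and (b) follows from the independence of the copies and the auxiliary variables. It remains to prove (c).

\emph{Step 2: gains from escapes.} Let $c'$ be the centre at the end of phase $t$. Then
\begin{equation}\label{eq:close}
|\zeta^*-c'|\vee|Z-c'|\le2\sum_{t'>t}r_{t'}\le3\eta r_t<r_t.
\end{equation}
An escape in phase $t$ starts at $c'-sr_t$ and ends at $s$. By \eqref{eq:close}, $Z$ lies strictly between these points. An escape in run $i$ therefore contributes at least $1-\eta$ to $g(\omega_i,Z)$.

\emph{Step 3: gains from moves.} Let $v_i$ be the number of moves made from $\zeta^*$ during run $i$. Condition on the signs of all the copies and on all the auxiliary variables. This determines $\zeta^*$, and it determines which $v_i$ runs of the copy at $\zeta^*$ are used within run $i$. By independence and by (c) for that copy, these runs contribute at least $\kappa hv_i$ to $g(\omega_i,Z)$ in conditional mean.

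Call a phase \emph{quiet} if it is performed and has no escape. Let $\mathcal O$ be the smaller $\sigma$-field that records the results of all entry and closing steps and, for each phase, whether it is skipped, is quiet, or ends in an escape to $1$ or to $-1$. It determines the signs $\sigma_i$ of the new scheme, the centres and $\zeta^*$. A quiet phase leaves the position and the centre unchanged, so the later record is conditionally independent of what happened inside it. Given $\mathcal O$, each trial of a quiet phase is therefore distributed as a trial conditioned not to escape.

Consider such a trial in phase $t$. By \eqref{eq:close}, $\zeta^*=c+jh$ with $|j|\le3\eta M$, and $j$ is determined by $\mathcal O$. A simple random walk started at $0$ visits $j$ on average $M-|j|$ times before it reaches $\pm M$. Its mean exit time is $M^2$, so the cut-off at $qM^2$ moves applies with probability at most $\eta$. The cut-off thus removes at most $\eta M$ visits on average. Given the walk, an escape has probability $r_t/(1-sc)\le\eta$. The conditioned trial hence makes at least $(1-5\eta)M$ moves from $\zeta^*$ on average.

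Let $Q_i$ be the number of quiet phases in run $i$, and let $E_i$ be the event that this run ends in an escape. Since $q^tMh=\eta$, Steps 2 and 3 give
\begin{equation}\label{eq:gain}
\E[g(\omega_i,Z)\mid\mathcal O]\ \ge\ (1-\eta)\I_{E_i}+(1-5\eta)\,\kappa\,\eta\,Q_i .
\end{equation}

\emph{Step 4: conditioning on the signs.} The right side of \eqref{eq:gain} is known at the end of run $i$, and the later signs are independent of everything up to then. It suffices to bound its mean given $\sigma_i$ and the history before run $i$. We fix this history, and with it the centre $c$.

A trial in phase $t$ escapes with probability $r_t/(1-c^2)$, which lies between $r_t$ and $(1+\eta)r_t$. Once begun, a phase is therefore quiet with probability between $1-\eta'$ and $e^{-\eta}$, where $\eta':=\eta(1+\eta)$. It follows that $1-\P(E_i)\le|c|+e^{-q}\le\eta$, and so $\P(E_i\mid\sigma_i)\ge1-2\eta$.

After a quiet phase the position is $c$, and from there the run ends at $s$ with probability $(1+sc)/2$. Hence, for $1\le p\le P$,
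\[
\P(Q_i\ge p\mid\sigma_i=s)=(1+sc)\,\P(Q_i\ge p)\ge(1-\eta)^2(1-\eta')^p .
\]
Summing over $p$ and using $(1-\eta')^P\le e^{-q}\le\eta$, we get
\[
\eta\,\E[Q_i\mid\sigma_i]\ge(1-\eta)^3\,\frac{1-\eta'}{1+\eta}\ge1-6\eta.
\]
With \eqref{eq:gain}, this proves (c) with the constant
\[
(1-\eta)(1-2\eta)+(1-5\eta)(1-6\eta)\kappa\ \ge\ (1-11\eta)(\kappa+1).\qedhere
\]
\end{proof}

\begin{Prop}[Lower bound]\label{prop:lower}
Let $k\ge0$, $n\ge1$ and $q\ge20$ be integers, let $N\ge\exp_k(q^4n)$, and put
\[
\kappa:=(k+1)(1-11/q)^{k+1}.
\]
There is an $(n,\kappa,S)$-scheme with $n(S+1)\le N$. Moreover, if $\delta>0$ and $x_0(1\pm\delta)\in[1,b]$, then
\begin{equation}\label{eq:lower}
\Reg_N(\beta)\ \ge\ n\delta\Big(\frac{\beta\kappa}{1+\delta}-\frac1{2(1-\delta)}\Big).
\end{equation}
\end{Prop}

\begin{proof}
Put $a_0:=n$ and $a_{l+1}:=f(a_l)$. Start from Lem.~\ref{lem:base} with $a_k$ runs and apply Lem.~\ref{lem:step} $k$ times. This gives an $(n,\kappa,S)$-scheme with $S=2a_1\cdots a_k$. For $k=0$ we have $n(S+1)=3n\le N$. For $k\geq1$, note that $a^2\le f(a)\le e^{q^3a}$, so $q^4a_{l+1}^2\le\exp(q^4a_l)$. By induction,
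\[
n(S+1)\le3a_0\cdots a_k\le3a_k^2\le\exp_k(q^4n)\le N.
\]

Let the price follow $x_0(1+\delta\omega_i)$ for $i=1,\dots,n$, with one extra step back to $x_0$ after each run. Pad the path to length $N$, and let $\theta$ be any allocation. By Jensen's inequality, a step within a run adds at most $0$ to its expected log wealth. A return from above adds at most $0$. A return from below, which follows each run with probability $1/2$, adds at most $-\ln(1-\delta)$. Thus
\[
\E\ln W_N(\theta)\le\frac{n\delta}{2(1-\delta)}.
\]
Now apply \eqref{eq:master} to the threshold rule of Example~\ref{eg:threshold} at $z=x_0(1+\delta Z)$. Since $x_N=x_0$,
\begin{equation}\label{eq:hind}
\ln W_N^*\ \ge\ \frac\delta{1+\delta}\sum_{i=1}^ng(\omega_i,Z).
\end{equation}
The right side has mean at least $n\delta\kappa/(1+\delta)$. Some realisation of the path therefore gives \eqref{eq:lower}.
\end{proof}

\subsection{The staircase}\label{sec:main}

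\begin{Thm}[The staircase]\label{thm:main}
Let $d=1$.
\begin{itemize}
\item[(i)] For every integer $k\ge0$, with the convention $1/0=\infty$,
\[
\frac1{2k+2}<\beta<\frac1{2k}\quad\Longrightarrow\quad\Reg_N(\beta)\asymp\ln_kN.
\]
\item[(ii)] As $N\to\infty$, the error $\Reg_N\big(\gamma/(2\ln^*N)\big)$ stays bounded if $0<\gamma<1$ and tends to infinity if $\gamma>1$.
\end{itemize}
\end{Thm}

\begin{proof}
(i) The case $k=0$ is Thm.~\ref{thm:critical}(ii). For $k\ge1$, the upper bound is Prop.~\ref{prop:upper} with $\gamma=2k\beta$. For the lower bound, choose $q$ in Prop.~\ref{prop:lower} so large that $\beta\kappa>1/2$. Then choose $\delta$ so small that the bracket in \eqref{eq:lower} is positive, and take $n=\lfloor q^{-4}\ln_kN\rfloor$.

(ii) Put $s:=\ln^*N$. For $\gamma<1$, apply Prop.~\ref{prop:upper} with $k=s$. For $\gamma>1$, apply Prop.~\ref{prop:lower} with $n=s$ and
\begin{equation}\label{eq:choice}
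k=s-\lceil\sqrt s\,\rceil,\qquad q=s^2 .
\end{equation}
This is allowed for large $N$, because $\ln_kN>\exp_{s-k-1}(1)\ge s^9$. We have $\kappa/s\to1$, so $\beta\kappa\to\gamma/2>1/2$ for $\beta=\gamma/(2s)$. For a small fixed $\delta$, the right side of \eqref{eq:lower} is then of order $s$.
\end{proof}

\begin{Rem}[Smooth generating functions]
The lower bounds do not rely on kinks. Replace $\min_iu_i$ by $(\sum_iu_i^{-p})^{-1/p}$ in the generating functions used above, and let $p\to\infty$. The weights converge pointwise to the rule that divides wealth equally among the minimisers, for which the same estimates hold. Thm.~\ref{thm:critical} and Thm.~\ref{thm:main} thus remain true if $W^*$ is defined with smooth $G$ only.
\end{Rem}

\begin{Cor}[One allocation for all the steps]
There is one allocation $\widehat\theta$ such that, for every $k\ge1$, every $\beta<1/(2k)$ and every path bounded away from $0$ and $\infty$,
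\[
\ln W_N(\widehat\theta)\ \ge\ \beta\ln W_N^*-O(\ln_kN).
\]
The implied constant depends only on $k$, $\beta$ and the range of the path.
\end{Cor}

\begin{proof}
For integers $j,l\ge2$ and $k\ge1$, take the allocation of Prop.~\ref{prop:upper} for the range $[x_0/l,\,lx_0]$, the horizon $\lceil\exp_kj\rceil$ and $\gamma=1-1/l$. Let it hold cash after its horizon. By padding, its bound also holds at all earlier times. Mix these allocations as in Rem.~\ref{rem:mix}, with weights proportional to $(jkl)^{-2}$. For large $N$, use the component with $j=\lceil\ln_kN\rceil$ and a sufficiently large fixed $l$.
\end{proof}

For a continuous martingale in $[-1,1]$, Tanaka's formula and the Barlow--Yor inequality \cite{BY} bound $\E\sup_z\int\I_{\{X<z\}}\,dX$ by a universal constant. The discrete counterpart is unbounded, and we obtain its order of growth.

\begin{Cor}[Maximal local time in discrete time]
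With the outer supremum taken over finitely valued martingales in $[-1,1]$ started at $0$,
\[
\sup_X\ \E\,\sup_{z}\sum_{n=1}^N\I_{\{X_{n-1}<z\}}(X_n-X_{n-1})\ \asymp\ \ln^*N.
\]
\end{Cor}

\begin{proof}
The inner sum equals $X_N\wedge z-X_0\wedge z+\ell(z)$, where $\ell(z)$ is the sum of $|X_n-z|$ over those $n$ for which exactly one of $X_{n-1},X_n$ is less than $z$. For the lower bound, take the scheme of Prop.~\ref{prop:lower} with $n=1$ and the parameters \eqref{eq:choice}, and note that $\ell(Z)\ge g(\omega_1,Z)$.

For the upper bound, apply Prop.~\ref{prop:upper} with $\gamma=1/2$ and $k=\ln^*N$. Since wealth has mean $1$, every finitely valued martingale price in $[1,b]$ satisfies
\begin{equation}\label{eq:expmom}
\E\exp\Big(\frac{\ln W_N^*}{4\ln^*N}\Big)\le C.
\end{equation}
Use the price $X+2\in[1,3]$. By Example~\ref{eg:threshold}, $\ln W_N^*\ge\frac13\sup_z\ell(z)-\ln3$, and Jensen's inequality completes the proof.
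\end{proof}

We return to continuous time. The domain of \cite[\S5.2]{Ch} consists of paths with finite quadratic variation and bounded relative jumps, so it contains every step path that stays close enough to $x_0$. Under the hypotheses stated there, a finite convex hull is tracked in full, with an error logarithmic in the realised covariation. For functionally generated portfolios, no bound in terms of time and quadratic variation exists, for any positive fraction and even with leverage.

\begin{Cor}[Continuous time]
Let $V\ge0$, with $V_0=1$, be the wealth of a self-financing trading strategy, not necessarily long-only. Suppose it is defined on all step paths that start at $x_0$ and stay in a given neighbourhood of $x_0$. For all $\beta,t>0$ there is $\tau<\infty$ such that
\[
\sup\big(\beta\ln W_t^*-\ln V_t\big)=\infty,
\]
where the supremum runs over those step paths with quadratic variation $[x]_t\le\tau$.
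\end{Cor}

\begin{proof}
Take the scheme of Prop.~\ref{prop:lower} with $n=1$ and the parameters \eqref{eq:choice}. For a small fixed $\delta$, let the price follow $x_0(1+\delta\omega_1)$, with its steps at the times $t/N,2t/N,\dots,t$ and with no return to $x_0$. It is a finitely valued martingale, so $\E V_t=1$ and $\E[x]_t=\delta^2x_0^2$.

Put $\Lambda:=\ln W_t^*/\ln^*N\ge0$. Inequality \eqref{eq:hind} holds up to an additive $\ln b$, so $\E\Lambda\ge\delta/2$ for large $N$. By \eqref{eq:expmom}, $\E\Lambda^2\le C$. The Paley--Zygmund inequality gives $\P(\Lambda\ge\delta/4)\ge p$, with $p>0$ independent of $N$. By Markov's inequality, some realisation satisfies all three of
\[
\ln W_t^*\ge\tfrac\delta4\ln^*N,\qquad V_t\le3/p,\qquad[x]_t\le\tau:=3\delta^2x_0^2/p.
\]
Let $N\to\infty$.
\end{proof}

\begin{Rem}[What is not settled]
We have not determined the order of $\Reg_N$ at the transition points $\beta=1/(2k)$, nor its order for $d\ge2$ and $\beta\le1/(d+1)$. The allocation of Prop.~\ref{prop:upper} comes from backward induction, and we do not claim that it can be computed efficiently. The lower bounds use arbitrarily fine price increments, which the scenarios of \cite{CC,Ch} allow but a market with a fixed tick size does not.
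\end{Rem}

\end{document}
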